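\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A converse to Cox's formula in Euclidean space:\\ integer dimensionality and flatness at most scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $N$ independent points from a probability measure on $\R^D$, assuming only that ties between distances have probability zero. If the measure has a density on a $d$-dimensional surface, the probability that a point is the $m$th neighbor of its own $n$th neighbor tends to Cox's formula, which has a single parameter $p=p_d$. We prove a converse. If these probabilities converge to Cox's formula for all $m,n$ along any sequence of sample sizes, then $p=p_d$ for an integer $1\le d\le D$. They converge along a set of sizes of logarithmic density one if and only if, along a set of logarithmic density one, the measure magnified around a typical point approaches the uniform measure on a $d$-plane. No regularity of the measure is assumed. The main step is a rigidity theorem: if two hyperspheres passing through each other's centers always have equal masses and share a fixed positive fraction of that mass, then the mass of a hypersphere centered on the support depends only on its radius.
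\end{abstract}

\section{Introduction}

Consider a random medium made of $N$ independent points with common law $\mu$ on $\R^D$. We assume throughout that $\mu$ is \emph{tie-free}: three independent points satisfy $|X-Y|\neq|X-Z|$ almost surely, so that neighborhood orders are well defined. Let $P_{m,n}(\mu,N)$ be the probability that a given point is the $m$th neighbor of its own $n$th neighbor.

For a homogeneous medium of dimensionality $d$, the thermodynamic limit of $P_{m,n}$ was found by Cox~\cite{cox}, after work of Clark and Evans~\cite{clark} on reflexive neighbors. It equals
\begin{equation}\label{eq:cox}
C_{m,n}(p)=\sum_{i=0}^{\min(m,n)-1}\frac{(m+n-2-i)!}{i!\,(m-1-i)!\,(n-1-i)!}\,
\frac{(1-p)^i\,p^{m+n-2-2i}}{(1+p)^{m+n-1-i}}
\end{equation}
at $p=p_d$, the fraction of a unit ball of $\R^d$ lying outside a second unit ball centered on its boundary. Henze~\cite{henze} and Schilling~\cite{schilling} showed that the limit does not depend on the sampling density, under continuity assumptions.

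Ter\c{c}ariol, Kiipper and Martinez~\cite{tkm} gave a short derivation of Eq.~(\ref{eq:cox}) and wrote the parameter as an incomplete beta function, $p_d=I_{1/4}(1/2,(d+1)/2)$. This expression makes sense for every real $d\ge0$. It increases strictly from $p_0=1/3$, through $p_1=1/2$, to the random link value $1$. Their motivations included statistical tests and the deterministic tourist walk~\cite{lima}, in which $p_d$ serves to parametrize the medium. Neighborhood orders are also used to estimate dimensionality~\cite{bqy,kvl2}.

These uses raise the inverse problem: what can be said of a medium that obeys Cox's formula? In particular, can a fractal in $\R^D$ realize a fractional value of $d$? Do these two-point probabilities determine the other neighborhood statistics?

To state the answer, let $r_N(x)$ be the least radius of a ball about $x$ of mass $1/N$, and magnify the medium by setting
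\begin{equation}\label{eq:magnify}
\mu_{x,N}(A)=N\mu\big(x+r_N(x)A\big).
\end{equation}
We fix a metric for vague convergence of Radon measures. Let $\mathcal F_d$ be the set of uniform measures on $d$-planes through the origin that give mass one to the unit ball. We call $\mu$ \emph{$d$-flat along} a sequence of sizes $N$ if $\mathrm{dist}(\mu_{X,N},\mathcal F_d)\to0$ in probability, where $X$ has law $\mu$. A Radon measure is \emph{uniformly distributed} if the mass of a ball centered on its support depends only on the radius.

\begin{theorem}\label{thm:integer}
Let $\mu_j$ be tie-free probability measures on a fixed space $\R^D$, let $N_j\to\infty$, and let $0\le p\le1$. If $P_{m,n}(\mu_j,N_j)\to C_{m,n}(p)$ for all $m,n$, then $p=p_d$ for an integer $1\le d\le D$. Moreover, for $X$ with law $\mu_j$, the distance from $(\mu_j)_{X,N_j}$ to the set of uniformly distributed measures with connected $d$-dimensional support tends to zero in probability.
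\end{theorem}

A set $\mathcal N$ of positive integers has \emph{logarithmic density one} if $\sum_{N\in\mathcal N,\,N\le Z}1/N\sim\log Z$.

\begin{theorem}\label{thm:flat}
For a tie-free probability measure $\mu$ on $\R^D$ and $0\le p\le 1$, the following are equivalent.
\begin{enumerate}
\item[(i)] Along a set of logarithmic density one, $P_{m,n}(\mu,N)\to C_{m,n}(p)$ for all $m,n$.
\item[(ii)] $p=p_d$ for an integer $1\le d\le D$, and $\mu$ is $d$-flat along a set of logarithmic density one.
\end{enumerate}
\end{theorem}

Along the set in (ii), the magnified sample converges in law, up to rotation, to a Poisson process in $\R^d$. Cox's formula therefore fixes all local neighborhood statistics at these sizes, including the law of any fixed number of steps of a tourist walk.

Two examples explain the form of the statements. On the helix $(\cos s,\sin s,s)$, $0\le s\le N$, distance is an increasing function of $|s-s'|$, so uniform points have the same neighborhood orders as on a segment. Thus ``uniformly distributed'' cannot be replaced by ``flat'' in Theorem~\ref{thm:integer}. Also, there are singular measures on the line that are locally uniform~\cite{fp}, so flatness in Theorem~\ref{thm:flat} is weaker than having a density.

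The closest precedents are in geometric measure theory. If $\mu(B(x,r))/r^s$ has a positive finite limit almost everywhere as $r\to0$, then $s$ is an integer (Marstrand~\cite{marstrand}) and $\mu$ is rectifiable (Preiss~\cite{preiss}). That hypothesis relates masses to lengths, and it makes the magnified measures uniformly distributed from the start. Neighborhood orders record no lengths, and deriving uniform distribution is our main task. We borrow Marstrand's use of a touching ball, logarithmic averages over scales as in Ref.~\cite{mp}, and the structure theorem of Kirchheim and Preiss~\cite{kp}. Uniqueness theorems for ordinal embedding~\cite{kvl,ac,legouic} also obtain geometry from comparisons, but they start from the comparisons themselves, whereas we use only the law of two ranks.

In Sec.~\ref{sec:masses} we turn Cox's formula into two identities between masses. In Sec.~\ref{sec:limit} we construct limit media and show that they are connected. Sec.~\ref{sec:rigid} proves that they are uniformly distributed, and Sec.~\ref{sec:sample} deduces the two theorems. Concluding remarks are in Sec.~\ref{sec:conc}, and the results that we quote are stated in the Appendix.

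\section{Cox Probabilities and the Masses of Two Hyperspheres}\label{sec:masses}

Put $q=1-p$. Balls $B(x,r)$ are closed. For a Radon measure $\nu$ define the \emph{rank}, the \emph{lens mass} and the \emph{radius of mass $t$} by
\begin{gather*}
\rho(x,y)=\nu\big(B(x,|x-y|)\big),\qquad
\lambda(x,y)=\nu\big(B(x,|x-y|)\cap B(y,|x-y|)\big),\\
g_t(x)=\inf\{r:\nu(B(x,r))\ge t\}.
\end{gather*}
The function $g_t$ is $1$-Lipschitz on $\R^D$. If all spheres centered at $x$ (including radius zero) are null, then $\rho(x,\cdot)$ carries $\nu$ to Lebesgue measure on $[0,\nu(\R^D)]$.

Partition $\R^D\setminus\{0\}$ into $\kappa=\kappa(D)$ cones, in each of which all angles are less than $\pi/3$. If $y-x$ and $z-x$ lie in the same cone, then
\begin{equation}\label{eq:cone}
|z-x|\le|y-x|\quad\Longrightarrow\quad |z-y|\le|x-y| .
\end{equation}

Given tie-free $\mu_j$ and $N=N_j\to\infty$, take $\nu=N\mu_j$. Let $\Lambda_j$ be $N$ times the law of
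\[
(\rho,\rho',\lambda)=\big(\rho(X,Y),\rho(Y,X),\lambda(X,Y)\big),
\]
where $X,Y$ are independent with law $\mu_j$.

\begin{lemma}\label{lem:mass}
One has $P_{m,n}(\mu_j,N_j)\to C_{m,n}(p)$ for all $m,n$ if and only if
\begin{equation}\label{eq:mass}
\Lambda_j\big\{\rho\le1/\eta,\ |\rho-\rho'|+|\lambda-q\rho|>\eta\big\}\to0\qquad\mbox{for every }\eta>0 .
\end{equation}
This is possible only if $q>0$.
\end{lemma}

\begin{proof}
Conditioning on two of the points gives, for $0<u,v\le1$,
\begin{equation}\label{eq:gf}
\sum_{m,n}P_{m,n}(1-u)^{n-1}(1-v)^{m-1}
=\frac{N-1}{N}\int\Big(1-\frac{u\rho+v\rho'-uv\lambda}{N}\Big)^{N-2}\dd\Lambda_j .
\end{equation}
The corresponding sum for $C_{m,n}(p)$ is $\int_0^\infty e^{-t(u+v-quv)}\dd t=1/(u+v-quv)$. The measure $\Lambda_j$ is symmetric in $\rho,\rho'$, and both of these marginals are Lebesgue measure on $[0,N]$. Since $\lambda\le\min(\rho,\rho')$, the integrand in Eq.~(\ref{eq:gf}) is at most $e^{-\max(u\rho,v\rho')/2}$ for $N\geq4$. Hence (\ref{eq:mass}) implies convergence of the generating functions, and so of their coefficients.

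Conversely, assume $P_{m,n}\to C_{m,n}(p)$ and let $\Lambda$ be a vague subsequential limit of $\Lambda_j$. Then
\begin{equation}\label{eq:laplace}
\int e^{-u\rho}\,e^{-v(\rho'-u\lambda)}\dd\Lambda=\frac1{u+v(1-qu)} .
\end{equation}
Letting $v\downarrow0$ shows that the $\rho$-marginal of $\Lambda$ is Lebesgue measure. Thus no mass escapes from any set $\{\rho\le T\}$. For fixed $0<v<1$, both sides of Eq.~(\ref{eq:laplace}) are analytic in $\mathrm{Re}\,u>0$, because $\rho-v\lambda\ge(1-v)\rho$. The equation therefore holds for all $u>0$ and $0<v<1$.

Now fix $u$ and read Eq.~(\ref{eq:laplace}) as a Laplace transform in $v$. Under the probability measure $ue^{-u\rho}\Lambda$, the variable $\rho'-u\lambda$ is distributed as $(1-qu)/u$ times a standard exponential. In particular it has the sign of $1-qu$. Using all rational $u>0$ gives $\lambda=q\rho'$ almost everywhere, and by symmetry $\lambda=q\rho$.

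Finally, if the $\kappa$ cones at $x$ divide the ball of mass one about $x$ into masses $a_i$, then (\ref{eq:cone}) gives
\[
\int_{\rho(x,y)\le1}\lambda(x,y)\dd\nu(y)\ge\frac12\sum_i a_i^2\ge\frac1{2\kappa}.
\]
So $\int_{\rho\le1}\lambda\dd\Lambda>0$. It follows that $q>0$ and that $\rho=\rho'$ almost everywhere, which proves~(\ref{eq:mass}).
\end{proof}

\section{Limit Media}\label{sec:limit}

From now on $0<q\le1$ is fixed. Call a Radon measure $\nu$ of total mass greater than $1/\eta$ an \emph{$\eta$-Cox measure} if there is a set of \emph{good} points, containing $0$, such that:
\begin{enumerate}
\item[(i)] spheres centered at good points are null;
\item[(ii)] for good $x$, the points $y$ with $\rho(x,y)\le1/\eta$ that violate
\begin{equation}\label{eq:good}
|\rho(x,y)-\rho(y,x)|+|\lambda(x,y)-q\rho(x,y)|\le\eta
\end{equation}
have mass at most $\eta$;
\item[(iii)] the points $y$ with $\rho(0,y)\le1/\eta$ that are not good have mass at most $\eta$.
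\end{enumerate}

\begin{lemma}\label{lem:typical}
If (\ref{eq:mass}) holds, then for every $\eta>0$ the measure $(\mu_j)_{X,N_j}$ is $\eta$-Cox with probability tending to one.
\end{lemma}

\begin{proof}
Let $H$ be the set of points that fail (i) or (ii) for $N\mu_j$. By Markov's inequality $\mu_j(H)\to0$. For any $y$, applying (\ref{eq:cone}) in each cone at $y$ gives Stone's bound~\cite{stone}, $N\mu_j\{x:\rho(x,y)\le T\}\le\kappa T$. The expected mass in (iii) is therefore at most $\kappa\mu_j(H)/\eta$.
\end{proof}

Call a sequence $\nu_j$ \emph{admissible} if $\nu_j$ is $\eta_j$-Cox, $\eta_j\to0$, and $g_1(0)$ stays bounded away from $0$ and $\infty$. A \emph{limit medium} is a vague limit of an admissible sequence. We write $\cC$ for the class of limit media, $\cC_1$ for those with $g_1(0)=1$, and $S$ for the support of the measure under discussion. A \emph{rescaling} of $\nu$ is a measure $t^{-1}\nu(x+r\,\cdot)$ with $x\in S$ and $r,t>0$.

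\begin{lemma}\label{lem:compact}
Every admissible sequence has a convergent subsequence. There are constants $M,C$, depending only on $D$ and $q$, such that each $\nu\in\cC$ has infinite mass, has $0\in S$, and has the following properties.
\begin{enumerate}
\item[(a)] $0<2g_t(x)\le g_{Mt}(x)\le Cg_t(x)$ for $x\in S$ and $t>0$.
\item[(b)] Any $x,y\in S$ are joined by a path in $S\cap B(x,C|x-y|)$.
\item[(c)] There are symmetric kernels $0\le K_t\le1$, increasing in $t$, such that almost everywhere $\int K_t(x,y)\dd\nu(y)=t$, and $K_t(x,y)$ equals $1$ if $|x-y|<g_t(x)$ and $0$ if $|x-y|>g_t(x)$.
\item[(d)] If $\nu$ is uniform on a $d$-plane, then $p=p_d$.
\end{enumerate}
The class $\cC$ is closed under rescaling, and $\cC_1$ is compact.
\end{lemma}

\begin{proof}
In the first three steps we work with $\nu_j$ and $\eta=\eta_j$. The mass $t$ is fixed and $j$ is large.

\emph{Lower growth of radii.} Cover a ball of radius $2$ by $k$ cells of diameter less than $1$, and put $M=2(7k)^k$. Let $x$ be good, choose the unit of length so that $g_t(x)=1$, and suppose $g_{Mt}(x)<2$. For $t\le s\le Mt/2$, the points $y$ with $s<\rho(x,y)<2s$ have mass $s$ and satisfy $1\le|x-y|\le2$. Apart from mass $\eta$, they satisfy $\nu_j(B(y,1))\le\rho(y,x)\le3s$. So some cell has mass in $[s/2k,3s]$. For $s=(7k)^it$, $0\le i\le k$, these $k+1$ intervals are disjoint, which is impossible. Thus
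\begin{equation}\label{eq:double}
g_{Mt}(x)\ge2g_t(x)\qquad\mbox{for good }x .
\end{equation}
Applied at $0$, this shows that the $\nu_j$ are locally bounded, so a subsequence converges. Together with the Lipschitz property of $g_T$, it also shows that a ball $B(x,Lg_T(x))$ with $x,L,T$ bounded eventually lies in the region covered by (iii). All the points used below lie in such balls.

\emph{Splitting.} Call a pair of good points a \emph{$t$-link} if $\bar\rho=\max(\rho(x,y),\rho(y,x))\le t$ and $\lambda(x,y)\ge q\bar\rho-2\eta$. A pair of good points obeying (\ref{eq:good}) with $\rho(x,y)\le t-\eta$ is a $t$-link. Put $\theta=q/4$. We claim that the lens of a $t$-link contains a point $z$ such that $(x,z)$ and $(y,z)$ are $(1-\theta)t$-links.

If $\bar\rho\le(1-\theta)t$, take $z=x$. Otherwise the lens has mass at least $3\theta t-2\eta$. Its points with $\rho(x,z)>(1-\theta)t-\eta$ have mass at most $\theta t+\eta$, and likewise for $y$. Conditions (ii) and (iii) exclude a further mass $3\eta$. Mass at least $\theta t-7\eta>0$ remains, proving the claim.

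\emph{Upper growth of radii.} For good $x$ in a bounded set, choose a $3Mt$-link $(x,y)$ with $\rho(x,y)>Mt$. A bounded number of splittings turns it into a chain of $t/2$-links. A step of this chain from a point $z$ has length at most $g_t(z)$, so $g_t$ at most doubles at each step. Hence $g_{Mt}(x)\le|x-y|\le Cg_t(x)$.

\emph{The limit.} The upper bound shows that the limit $\nu$ has infinite mass. By (\ref{eq:double}), limits of good points lie in $S$, so $0\in S$. Conversely, any $x\ne y$ in $S$ are limits of good points $x_j,y_j$ obeying (\ref{eq:good}). Let $t$ be twice the $\nu$-mass of the open ball of radius $2|x-y|$ about $x$. For large $j$, the pair $(x_j,y_j)$ is a $t$-link and $g_t(x_j)\le C|x-y|$.

Split this link repeatedly. By (\ref{eq:double}), a link of generation $n$ starting at $z$ has length at most $C\xi^ng_t(z)$, with a constant $\xi<1$. The maximum of $g_t$ over the points constructed thus grows by a factor of at most $1+C\xi^n$ in generation $n$. So links of generation $n$ have length at most $C'\xi^n|x-y|$. A diagonal limit in $j$ gives a uniformly continuous map from the dyadic rationals of $[0,1]$ into $S$, and (b) follows.

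Since $S$ is connected and unbounded, $r\mapsto\nu(B(x,r))$ is strictly increasing for $x\in S$. Therefore $g_t(x)$ is continuous in $t$, and the radii for $\nu_j$ converge to those for $\nu$ as $(x_j,t_j)\to(x,t)$. This gives (a).

For (c), take a subsequential limit of the measures $\mathbf 1\{\rho(x,y)\le t\}\,\nu_j\times\nu_j$, first for rational $t$ and then for all $t$ by monotonicity. The limit has a density $K_t\le1$ with respect to $\nu\times\nu$. Conditions (i) and (iii) give its marginal, and convergence of the radii gives its values off the sphere. It is symmetric because a pair with $\rho(x,y)\le t<\rho(y,x)$ either violates (\ref{eq:good}) or has $t-\eta\le\rho(x,y)\le t$. Statement (d) follows by passing to the limit in (\ref{eq:good}).

Recentering an admissible sequence at good points $x_j\to x\in S$, and multiplying lengths and masses by constants, preserves admissibility. So $\cC$ is closed under rescaling. Compactness of $\cC_1$ follows by a diagonal argument.
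\end{proof}

By (a), limit media are doubling: $\nu(B(x,2r))\le M\nu(B(x,r))$ for $x\in S$. In particular, when limit media converge, their supports converge locally in the Hausdorff sense.

\section{Rigidity of the Limit Media}\label{sec:rigid}

We now prove that for $\nu\in\cC$ each function $g_t$ is constant on $S$. This is the same as saying that $\nu$ is uniformly distributed. We first treat media whose points are joined by sufficiently regular paths. We then show that every medium has a magnification of this kind, and finally carry the conclusion from small scales to all scales.

Fix $t$, write $g=g_t$, and put $\sigma(x,y)=2|x-y|-g(x)-g(y)$. By the symmetry of $K_t$ and the continuity of $g$, no distance $|x-y|$ in $S$ lies strictly between $g(x)$ and $g(y)$. That is,
\begin{equation}\label{eq:sign}
\big(|x-y|-g(x)\big)\big(|x-y|-g(y)\big)\ge0\qquad(x,y\in S).
\end{equation}
The two factors have sum $\sigma$, so both weakly have the sign of $\sigma$, and
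\begin{equation}\label{eq:zero}
\sigma(x,y)=0\quad\Longrightarrow\quad g(x)=g(y)=|x-y| .
\end{equation}

\begin{lemma}\label{lem:levels}
Each value $c$ of $g$ on $S$ is taken, in $S$, within distance $c$ of every point of $S$.
\end{lemma}

\begin{proof}
Join a point of level $c$ to $z\in S$ by a path, and let $x$ be the last point of level $c$ on it. If $|x-z|>c$, then $\sigma(x,x)<0<\sigma(x,z)$, and (\ref{eq:zero}) gives a later point of level $c$.
\end{proof}

It follows that
\[
\delta(t)=\sup_Sg_t\big/\inf_Sg_t
\]
lies in $[1,2]$, and that the supremum and infimum can be computed in $B(0,2g_t(0))$. Hence $\delta$ converges, locally uniformly in $t$, when limit media converge.

\subsection{Media with Regular Paths}

Set $\alpha=1-1/(2D)$.

\begin{proposition}\label{prop:holder}
Let $\nu\in\cC$. If any two points of $S$ are joined in $S$ by an $\alpha$-H\"older path, then $\nu$ is uniformly distributed.
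\end{proposition}

\begin{proof}
\emph{The function $g^2$ has the same integral over all balls of mass $t$.} For $z\in S$, let $\cB(z)$ be the set of functions $0\le\beta\le1$ with $\int\beta\dd\nu=t$ that equal $1$ where $\sigma(z,\cdot)<0$ and $0$ where $\sigma(z,\cdot)>0$. This set is convex, and the map $z\mapsto\cB(z)$ has closed graph for weak$^*$ convergence in $L^\infty(\nu)$. It contains $K_t(z,\cdot)$ for almost every $z$, so it is never empty. By (\ref{eq:zero}),
\[
\psi(z)=\int g^2\beta\dd\nu
\]
does not depend on the choice of $\beta\in\cB(z)$.

Take $\beta\in\cB(z)$ and $\beta'\in\cB(z')$. Where $\beta'(y)>\beta(y)$ we have $|y-z'|\le g(y)\le|y-z|$. Where $\beta'(y)<\beta(y)$ these inequalities are reversed. Thus
\[
\int|y-z'|^2(\beta'-\beta)\dd\nu\ \le\ \psi(z')-\psi(z)\ \le\ \int|y-z|^2(\beta'-\beta)\dd\nu .
\]
The left side is nonpositive and the right side is nonnegative, since a ball about $z$ minimizes the second moment about $z$ among parts of $\nu$ of given mass. (This variational property also underlies the distance to a measure of Ref.~\cite{ccm}.) The two sides differ by $2(z'-z)\cdot(b'-b)$, where $b=\int y\beta\dd\nu$ and $b'=\int y\beta'\dd\nu$. Hence
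\begin{equation}\label{eq:bregman}
|\psi(z')-\psi(z)|\le2\,|z'-z|\,|b'-b| .
\end{equation}

Let $z(\tau)$, $0\le\tau\le1$, be an $\alpha$-H\"older path in $S$. The possible vectors $b$ at time $\tau$ form a nonempty compact convex set. These sets are uniformly bounded and upper semicontinuous in $\tau$. So for any $\eps>0$ there are times $0=\tau_0\le\dots\le\tau_k=1$ and corresponding vectors with $|b_{i+1}-b_i|\le\eps$. Indeed, convexity lets us move in small steps at a fixed time, and semicontinuity lets us reach and pass the supremum of the reachable times.

Shorten this sequence by always jumping to the last term within $\eps$ of the current one. Nonconsecutive terms are then more than $\eps$ apart, so $k=O(\eps^{-D})$. The H\"older bound gives $\sum_i|z(\tau_{i+1})-z(\tau_i)|=O(k^{1-\alpha})=O(\eps^{-1/2})$. By (\ref{eq:bregman}), $\psi(z(1))-\psi(z(0))=O(\eps^{1/2})$. Thus $\psi$ is constant on $S$.

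\emph{Comparison of two masses.} Since $\nu$ is doubling, it has polynomial growth. So there are radii $R_i$ with $\nu(B(0,R_i+i))/\nu(B(0,R_i-i))\to1$. For bounded $f$, let $\langle f\rangle$ be the limit of the $\nu$-averages of $f$ over $B(0,R_i)$ along a fixed nonprincipal ultrafilter. Regard $K_t$ as an integral operator. It is symmetric and has bounded range, so $\langle f\,K_tf'\rangle=\langle f'K_tf\rangle$ for bounded $f,f'$.

We have shown that $K_tg_t^2$ is constant. Its value is $\langle K_tg_t^2\rangle=t\langle g_t^2\rangle$. Therefore $f_t=g_t^2-\langle g_t^2\rangle$ satisfies $K_tf_t=0$ for every $t$. For $s>t$, symmetry now gives
\begin{equation}\label{eq:orth}
\Big\langle f_s\;\frac{K_s-K_t}{s-t}f_t\Big\rangle=0 .
\end{equation}

As $s\downarrow t$, we have $g_s\to g_t$ uniformly on $S$. Indeed, the open annulus about $x$ between these radii has mass at most $s-t$. If its width is $w$, then by connectedness it contains a ball of radius $w/3$ centered on $S$, and by doubling the mass of this ball has a positive lower bound depending on $w$ but not on $x$.

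The kernel $(K_s-K_t)/(s-t)$ is a probability kernel. It is carried by pairs with
\[
\max\big(g_t(x),g_t(y)\big)\le|x-y|\le\min\big(g_s(x),g_s(y)\big),
\]
and for these pairs $|g_t(x)-g_t(y)|\le\sup_S(g_s-g_t)$. So both factors in Eq.~(\ref{eq:orth}) converge to $f_t$ in $L^\infty(\nu)$, and $\langle f_t^2\rangle=0$.

Suppose $f_t$ were nonzero somewhere on $S$. By Lemma~\ref{lem:levels} and the Lipschitz property, every ball of radius $2\sup_S g_t$ centered on $S$ would contain a ball of fixed radius, centered on $S$, on which $|f_t|$ is bounded below. Doubling would give $\langle f_t^2\rangle>0$. Hence $g_t$ is constant.
\end{proof}

Connectedness alone would not justify the first step, because a function with zero derivative along a fractal arc need not be constant on it~\cite{whitney}. The next two subsections supply the regular paths.

\subsection{A Magnification with Convex Support}

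A \emph{magnification} of $\nu\in\cC$ is a limit in $\cC$ of rescalings $t_j^{-1}\nu(x_j+r_j\,\cdot)$ with $t_j\to0$. The centers $x_j$ may vary. Magnifications exist by compactness, and any limit in $\cC$ of rescalings of a magnification is again a magnification.

\begin{proposition}\label{prop:convex}
Every limit medium has a magnification with convex support.
\end{proposition}

\begin{proof}
Choose a magnification whose support $S$ spans a subspace of the least possible dimension, and identify this subspace with $\R^d$. If $d=1$, then $S$ is an interval. So assume $d\ge2$. There is $c_0>0$ such that
\begin{equation}\label{eq:wide}
\max_{y\in S\cap B(x,r)}|e\cdot(y-x)|\ge c_0r\qquad(x\in S,\ r>0,\ e\in\R^d,\ |e|=1).
\end{equation}
Otherwise a limit of rescalings would lie in a hyperplane near the origin, and magnifying it there would contradict minimality. The same inequality passes to all limits of rescalings. We show that (\ref{eq:wide}) forces $S=\R^d$.

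A \emph{blow-up of $g=g_t$ at $x\in S$} is a limit $(T,G)$ of the sets $(S-x_j)/\eps_j$ and the functions $u\mapsto(g(x_j+\eps_ju)-g(x_j))/\eps_j$ on them, where $x_j\in S$, $x_j\to x$ and $\eps_j\to0$. The set $T$ satisfies (\ref{eq:wide}) and Lemma~\ref{lem:compact}(b), and $G$ is $1$-Lipschitz. A blow-up of a blow-up is a blow-up.

\medskip
\noindent\emph{Claim.} Suppose $g$ has a nonconstant blow-up $(T,G)$ at $x$. Let $\Gamma$ be a path in $S$ from $x$ to a point outside $B(x,g(x))$. Then $\Gamma$ contains a point $y=x+g(x)e$, with $|e|=1$ and $g(y)=g(x)$, at which $g$ has a blow-up $w\mapsto a\,e\cdot w$ with $a\neq0$. Moreover, if $G(u)=v\cdot u$, then $v$ is parallel to $e$.
\medskip

Choose $u_0,u_1\in T$ with $G(u_0)\neq G(u_1)$. Choose $\gamma$ strictly between these values such that $G$ is not identically $\gamma$ on any nonempty open subset of $T$. This excludes only countably many $\gamma$. Let $z_j^0,z_j^1\in S$ be points whose rescalings converge to $u_0,u_1$.

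For large $j$, both functions $\sigma(z_j^i,\cdot)$ are negative at the start of $\Gamma$ and positive at its end. By (\ref{eq:zero}) they never vanish together. At the last time when both are nonpositive, exactly one vanishes, say $\sigma(z_j^0,\cdot)$ along a subsequence. From then until the next zero of $\sigma(z_j^1,\cdot)$ we have $\sigma(z_j^0,\cdot)>0>\sigma(z_j^1,\cdot)$, and on this stretch $g$ passes from $g(z_j^0)$ to $g(z_j^1)$. Pick a point $y_j$ on it with $g(y_j)=g(x_j)+\eps_j\gamma$.

Since $|y_j-z_j^1|\le g(y_j)\le|y_j-z_j^0|$, the ratio $(|y_j-x_j|-g(x_j))/\eps_j$ is bounded. Along a subsequence it tends to a number $\ell$, the points $y_j$ tend to a point $y=x+g(x)e$ of $\Gamma$ with $g(y)=g(x)$, and $(y_j,\eps_j)$ defines a blow-up $(T',G')$. The limit of (\ref{eq:sign}) is $F_1F_2\ge0$ on $T\times T'$, where
\[
F_1(u,w)=\ell+e\cdot(w-u)-G(u),\qquad F_2(u,w)=\ell+e\cdot(w-u)-\gamma-G'(w).
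\]
At $(u_i,0)$ we have $|F_1+F_2|\ge|F_1-F_2|=|\gamma-G(u_i)|>0$. So $F_1+F_2$ is strictly positive at $(u_0,0)$ and strictly negative at $(u_1,0)$. The same holds with $0$ replaced by any $w$ in a path-connected open neighborhood $W$ of $0$ in $T'$. As $T$ is connected, each $w\in W$ has a partner $u(w)\in T$ at which $F_1=F_2=0$.

Define maps into $\R^2$ by
\[
\pi(u)=\big(e\cdot u+G(u)-\ell,\ e\cdot u+\gamma-\ell\big),\qquad
\pi'(w)=\big(e\cdot w,\ e\cdot w-G'(w)\big).
\]
Then $\pi'(w)-\pi(u)=(F_1,F_2)$. Thus every point of $\pi(T)$ is comparable, in the coordinatewise order, with every point of $\pi'(T')$. Also $\pi'(W)\subset\pi(T)$. Hence $\pi'(W)$ is a connected, totally ordered set. Let $I$ be the interior of the interval $\{e\cdot w:w\in W\}$, which is nonempty by (\ref{eq:wide}). Over $I$, the set $\pi'(W)$ is the graph of a nondecreasing function $h$, with any jumps filled in.

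By (\ref{eq:wide}), for $w\in W$ and small $r$ there is $w'\in W\cap B(w,r)$ for which the first coordinate of $\pi'$ changes by at least $c_0r$. The second changes by at most $2r$. This excludes both vertical segments and points of infinite derivative. So $h$ is locally absolutely continuous on $I$ (Appendix, A3). By comparability and continuity, every point of $\pi(T)$ with first coordinate in $I$ lies on the graph of $h$. The corresponding points $u$ form a nonempty open subset $U$ of $T$.

We have $G'(w)=e\cdot w-h(e\cdot w)$ for $w\in W$ with $e\cdot w\in I$. By (\ref{eq:wide}), such points accumulate at $0$, where $G'=0$. If $h'=1$ almost everywhere, then $h$ would be the identity, and $G=\gamma$ on $U$. This contradicts the choice of $\gamma$. So $h$ has a finite derivative different from $1$ somewhere in $I$. Blowing up $G'$ at a corresponding point gives $w\mapsto a\,e\cdot w$ with $a\ne0$.

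Suppose finally that $G(u)=v\cdot u$ with $v$ not parallel to $e$. Then $\pi$ is affine of rank two and maps $U$ onto the graph of $h$. At a point of $U$ above which $h$ is differentiable, $T$ is tangent to a hyperplane, contrary to (\ref{eq:wide}). The claim is proved.

\medskip
Suppose now that $g$ has a nonconstant blow-up. The claim gives a point $y$ with a blow-up $a\,e\cdot w$, $a\neq0$. Put $c=g(y)$. Let $E$ be the set of points of $S\cap(y+c\mathbb Ze)$ at which $g=c$ and $g$ has a blow-up that is a nonzero multiple of $e\cdot w$. By (\ref{eq:wide}) and $d\ge2$, some point of $S$ is farther than $c$ from the line $y+\R e$. A path from $y$ to this point has a last point in the discrete set $E$. The claim, applied to the rest of the path, produces a later point of $E$. This is a contradiction. So all blow-ups of all the $g_t$ are constant. The same holds for every limit medium in $\R^d$ satisfying (\ref{eq:wide}).

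If $S\neq\R^d$, some open ball disjoint from $S$ touches $S$. Magnifying at the point of contact gives a limit medium $\nu'$ satisfying (\ref{eq:wide}) whose support $S'$ lies in a half-space $\{e\cdot y\ge0\}$. With radii computed from $\nu'$, let
\[
\Phi(z)=\int \exp(-|y-z|^2)\dd\nu'(y)=\int_0^\infty \exp(-g_t(z)^2)\dd t .
\]
For each $t$ we have $g_t(z)-g_t(0)=o(|z|)$ as $z\to0$ in $S'$. Dominated convergence gives $\Phi(z)-\Phi(0)=o(|z|)$ on $S'$, and then (\ref{eq:wide}) gives $\nabla\Phi(0)=0$. But $e\cdot\nabla\Phi(0)=2\int(e\cdot y)\exp(-|y|^2)\dd\nu'>0$, again by (\ref{eq:wide}). Therefore $S=\R^d$.
\end{proof}

\subsection{From Small Scales to All Scales}

\begin{proposition}\label{prop:rigid}
Every limit medium is uniformly distributed.
\end{proposition}

\begin{proof}
\emph{Step 1.} There is an integer $L$ with the following property. If $\nu\in\cC$ has $\delta\le1+1/L$ on $[t/L,Lt]$, and $r=g_t(0)$, then any two points of $S$ at distance at most $r$ are joined by a chain in $S$ of $n$ steps, each shorter than $rn^{-\alpha}$, for some $2\le n\le L$.

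If not, take a counterexample for each $L$, recenter it at one of the two points, and rescale so that $t=r=1$. A subsequence converges to a limit medium with $\delta\equiv1$, which is uniformly distributed. By A1 and A2 of the Appendix, the two limit points are joined in its support by a path of finite length. Since $\alpha<1$, this path contains a chain of $n$ steps shorter than $n^{-\alpha}$ for some $n\geq2$. The supports converge, so such a chain exists in the counterexamples for large $L$. This is a contradiction.

\emph{Step 2.} If $\delta(t)\le1+1/L$ for all sufficiently small $t$, then $\nu$ is uniformly distributed.

In this case Step 1 applies to all small $r$. Assign two points at distance at most $r$ to the ends of $[0,1]$. Whenever a time interval of length $\tau$ has been assigned endpoints within $r\tau^\alpha$ of each other, Step 1 divides it into between $2$ and $L$ equal intervals with the same property. Iteration gives an $\alpha$-H\"older path in $S$. Since $S$ is connected, any two of its points are joined by finitely many such paths. Proposition~\ref{prop:holder} applies.

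\emph{Step 3.} For each $\eps>0$ there is $L_\eps$ such that, for all $\nu\in\cC$ and $t>0$,
\begin{equation}\label{eq:induct}
\delta\le1+1/L\ \mbox{ on }[t/L_\eps,t]\quad\Longrightarrow\quad\delta\le1+\eps\ \mbox{ on }[t,2t].
\end{equation}
Otherwise, rescaling counterexamples to $t=1$ and $g_1(0)=1$ would give a limit that satisfies the hypothesis of Step 2 but has $\delta\ge1+\eps$ somewhere in $[1,2]$.

Now let $\nu\in\cC$ and $0<\eps\le1/L$. By Propositions~\ref{prop:convex} and~\ref{prop:holder}, $\nu$ has a uniformly distributed magnification. Hence the hypothesis of (\ref{eq:induct}) holds at arbitrarily small masses $t$. Iterating (\ref{eq:induct}) gives $\delta\le1+\eps$ on $[t,\infty)$. Letting $t$ and then $\eps$ tend to zero, we obtain $\delta\equiv1$.
\end{proof}

\section{Dimensionality and Flatness of the Sampled Medium}\label{sec:sample}

\subsection{Integer Dimensionality}

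\begin{proof}[Proof of Theorem~\ref{thm:integer}]
By Lemmas~\ref{lem:mass}, \ref{lem:typical} and~\ref{lem:compact}, we have $q>0$, the class $\cC_1$ is nonempty, and
\begin{equation}\label{eq:near}
\mathrm{dist}\big((\mu_j)_{X,N_j},\,\cC_1\big)\to0\quad\mbox{in probability}.
\end{equation}
Each $\nu\in\cC_1$ is uniformly distributed by Proposition~\ref{prop:rigid}. By A1, near almost every point it is a multiple of surface measure on a manifold of some integer dimension $d\le D$. Its support is connected and unbounded, so $d\ge1$. Magnifying at such a point gives a limit medium that is uniform on a $d$-plane. Thus $p=p_d$ by Lemma~\ref{lem:compact}(d). Since $p_d$ is strictly increasing, $d$ is the same for all members of $\cC_1$.
\end{proof}

\subsection{Flatness at Most Scales}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Assume (ii). For a measure in $\mathcal F_d$, spheres are null and all pairs in the support satisfy $\rho(x,y)=\rho(y,x)$ and $\lambda=q\rho$. Hence, for $\mu_{X,N}$, the mass of the points $y$ with $\rho(0,y)\le1/\eta$ that violate (\ref{eq:good}) at $x=0$ tends to zero in probability. This mass is at most $1/\eta$, so its mean also tends to zero. That is (\ref{eq:mass}), and Lemma~\ref{lem:mass} gives (i).

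Assume (i) along a set $\mathcal N$, and let $d$ be given by Theorem~\ref{thm:integer}. We now allow real $N\ge2$ in Eq.~(\ref{eq:magnify}), and use the same notation $\nu_{x,k}$ for any measure $\nu$. Put
\[
\Delta(\nu)=\min\big(1,\mathrm{dist}(\nu,\mathcal F_d)\big),\qquad a(N)=\mathbb E\,\Delta(\mu_{X,N}).
\]
Statements (\ref{eq:mass}) and (\ref{eq:near}) still hold as $N\to\infty$ with $\lfloor N\rfloor\in\mathcal N$, since masses change only by the factor $N/\lfloor N\rfloor\to1$. By convergence of radii, $a(N)-a(\lfloor N\rfloor)\to0$ along these $N$.

For $k\ge1$ define
\[
\Delta_k(\nu)=\int\Delta(\nu_{x,k})\,(1-|x|)_+\dd\nu(x).
\]
On measures with $g_1(0)=1$ this is at most $1$. It is continuous at every point of $\cC_1$, again by convergence of radii. For each $\nu\in\cC_1$, Proposition~\ref{prop:rigid} and A1 give $\Delta_k(\nu)\to0$ as $k\to\infty$.

By Fubini's theorem,
\[
\mathbb E\,\Delta_k(\mu_{X,N})=\int\Delta(\mu_{y,kN})\,w_N(y)\dd\mu(y),\qquad
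w_N(y)=N\int\Big(1-\frac{|x-y|}{r_N(x)}\Big)_+\dd\mu(x).
\]
If $y$ is good for $N\mu$ with sufficiently small $\eta$, then (\ref{eq:double}) gives $N\mu(B(y,r_N(y)/4))\ge M^{-2}$. On this ball the last integrand is at least $2/3$. So $w_N\ge1/(2M^2)$ outside a set of $\mu$-measure $o(1)$, and
\begin{equation}\label{eq:shift}
a(kN)\le2M^2\,\mathbb E\,\Delta_k(\mu_{X,N})+o(1)\qquad(\lfloor N\rfloor\in\mathcal N).
\end{equation}

Let $a^*$ be the upper limit of $(\log Z)^{-1}\int_2^Za(N)\dd N/N$, and choose a sequence of $Z$ attaining it. By (\ref{eq:near}) and compactness of $\cC_1$, the corresponding logarithmic averages of the laws of $\mu_{X,N}$ have a subsequential limit $Q$ carried by $\cC_1$. Logarithmic averages of a bounded function are asymptotically unchanged by $N\mapsto kN$, and they give no weight to the complement of $\mathcal N$. Averaging (\ref{eq:shift}) therefore yields
\[
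a^*\le2M^2\int\Delta_k\dd Q\qquad\mbox{for every }k .
\]
Dominated convergence gives $a^*=0$. Thus, for every $\eps>0$, the integers with $a(N)>\eps$ have logarithmic density zero. Letting $\eps$ decrease slowly enough with $N$ gives a set of logarithmic density one along which $a(N)\to0$. This is (ii).
\end{proof}

\section{Conclusion}\label{sec:conc}

For independent tie-free samples in a fixed Euclidean space, Cox's formula can be the limit law only at the parameters $p_1,\dots,p_D$. Fractional dimensionalities, the formal value $p_0=1/3$ and the random link value $p=1$ are all excluded, even if the medium is allowed to change with the sample size. For a fixed medium, and apart from sample sizes of logarithmic density zero, the formula is equivalent to local flatness.

We have not determined whether the exceptional sizes can be removed from Theorem~\ref{thm:flat} when $d\ge2$. By Proposition~\ref{prop:rigid}, this would follow if every uniformly distributed limit medium of dimension at least two were flat. For $d=1$ the helix shows that limit media need not be flat.

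\section*{Appendix: Results Quoted from the Literature}

\noindent\textbf{A1. Uniformly distributed measures}~\cite{kp}. Let $\nu\neq0$ be a uniformly distributed Radon measure on $\R^D$. Its support $S$ is a real analytic set. There is an integer $0\le d\le D$ such that $\nu$ is a constant multiple of $d$-dimensional Hausdorff measure on $S$, and $S$ is a $d$-dimensional analytic submanifold near $\nu$-almost every point.

\medskip
\noindent\textbf{A2. Paths in analytic sets}~\cite[Theorem 6.10]{bm}. Any two points of a compact connected subanalytic set are joined in it by a path of finite length. We apply this to the component of $S\cap B(0,R)$ containing a given path.

\medskip
\noindent\textbf{A3. Monotone functions}~\cite[Chapter IV]{saks}. A nondecreasing function on an open interval has a finite derivative almost everywhere. If it is continuous and nowhere has derivative $+\infty$, then it is locally absolutely continuous (de la Vall\'ee Poussin).

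\end{document}
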